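# Counting Plan-Time Statistics for Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a decentralized POMDP can replace the past joint policy by a distribution over states and joint observation histories. The saving depends on how many values this plan-time statistic takes. This paper determines how that number can grow. For a fixed finite Dec-POMDP with state set $\mathcal S$, let $N(h)$ count the distinct statistics that deterministic policies induce up to stage $h$. We prove that $(\log N(h))^{1/h}$ always converges to a limit $\lambda$, and that $\lambda=1$ forces $\log N(h)=O(h^{|\mathcal S|})$, which is best possible. The count is therefore either at most singly exponential or doubly exponential. For models given by tables of rational numbers, the two cases can be told apart in randomized polynomial time, whereas comparing $\lambda$ with a given integer is undecidable already for two agents. The bounds extend to $k$-step delayed communication, but the gap disappears when the statistic is combined with history clustering.

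## 1 Introduction

Decentralized POMDPs (Dec-POMDPs) model teams that pursue a common goal on the basis of private observations. Solving them is NEXP-complete [Bernstein *et al.*, 2002], and the number of joint policies is doubly exponential in the horizon. Oliehoek [2013] showed that a planner need not distinguish all these policies. The decisions before stage $t$ affect the future only through one distribution $\sigma_t$, the *sufficient plan-time statistic*. Dibangoye *et al.* [2016] built exact solvers on the closely related occupancy state.

How much this saves depends on how many policies share a statistic. Oliehoek [2013] tabulated the count for six benchmarks and up to three stages. In firefighting no two policies collided. In tiger, $9$, $729$ and $4.78\cdot10^6$ policies gave just $2$, $20$ and $4520$ statistics. How can such a sequence continue, and can one tell from the model?

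We know of no earlier general answer, and there is reason to expect a complicated one. A collision is an identity between products of matrices. Questions about such products are often undecidable, and matrix semigroups can have intermediate growth [Okniński, 1998]. This paper shows that the count nevertheless obeys a simple law in every finite Dec-POMDP. It has a well-defined growth base $\lambda$, and there is a sharp gap between $\lambda=1$ and $\lambda>1$ (Theorem 1). The side of the gap can be found efficiently (Theorem 2), although exact comparison of $\lambda$ with an integer is undecidable (Theorem 3).

The closest results come from automata theory. Regular languages grow polynomially or exponentially [Szilard *et al.*, 1992], and the two cases can be distinguished in polynomial time [Krieger *et al.*, 2007]. Related gaps hold for norms of matrix products [Bell, 2005; Jungers *et al.*, 2008]. In entropy games, fully informed players control the growth rate of a set of plays [Asarin *et al.*, 2016]. Our problem adds two difficulties. Whether an action matters depends on linear cancellations, so reachability in the state graph does not decide it. Also, the histories being counted must all come from one decentralized policy. The policy counting of Karabulut and Braun [2026] addresses a different matter, the dependence on the number of agents.

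Section 2 fixes notation and Section 3 contains the main results. Section 4 treats delayed communication and clustering, and Section 5 returns to the benchmarks. Sections 6 and 7 close the paper. The two longer proofs are in the appendix.

## 2 Background

### 2.1 Dec-POMDPs

A Dec-POMDP has $n$ agents, a set $\mathcal S$ of $d$ states, joint actions $\mathcal A=\prod_i\mathcal A_i$ and joint observations $\mathcal O=\prod_i\mathcal O_i$, all finite. Its dynamics are given by $\Pr(s'|s,a)$, $\Pr(o|a,s')$ and an initial distribution $b_0$, written as a row vector. Rewards play no role in the count.

All policies in this paper are deterministic. A decision rule $\delta_{i,t}$ maps agent $i$'s length-$t$ observation histories (OHs) to actions. A past joint policy is a sequence $\varphi_t=(\delta_0,\dots,\delta_{t-1})$ of joint decision rules.

A *letter* is a pair $c=(a,o)$, with matrix
$$M_c(s,s')=\Pr(s'|s,a)\Pr(o|a,s').$$
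A *word* $w=c_1\cdots c_t$ is a joint action-observation history, and $M_w=M_{c_1}\cdots M_{c_t}$. The *$i$-view* of $w$ is agent $i$'s OH in $w$. Logarithms are to base 2. Implied constants depend only on the model.

### 2.2 Plan-Time Statistics

**Definition 1** ([Oliehoek, 2013])**.** The statistic of $\varphi_t$ is $\sigma_t(s_t,\vec o_t)=\Pr(s_t,\vec o_t\,|\,b_0,\varphi_t)$.

Thus $\sigma_t(\cdot,\vec o_t)=b_0M_w$, where $w$ is the word that $\varphi_t$ generates along $\vec o_t$. The update is
$$\sigma_{t+1}(\cdot,(\vec o_t,o))=\sigma_t(\cdot,\vec o_t)\,M_{(\delta_t(\vec o_t),o)}.\tag{2.1}$$

**Definition 2.** $\Sigma_t$ is the set of statistics of all $\varphi_t$, and $N(h)=\sum_{t=0}^h|\Sigma_t|$.

So $N(h)$ is the size of the policy search tree after nodes with equal statistics are merged.

If every agent has at least two actions, no summary that predicts stage rewards for all reward functions takes fewer values. To see this, reward a single state and joint action, and let each agent play its part of that action at a single OH. The expected stage reward is then an arbitrary entry of $\sigma_t$.

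### 2.3 The Matrix Algebra

Let $\mathcal M$ be the linear span of all $M_w$, including the identity. The spans of the words of length at most $0,1,2,\dots$ increase strictly until they stabilize. Hence there is a set $B$ of at most $d^2$ words, each shorter than $d^2$, whose matrices form a basis of $\mathcal M$.

Ideals are two-sided. We write $(u)$ for the ideal generated by $M_u$. It is spanned by the $M_{xuy}$ with $x,y\in B$.

We use the following standard facts [Lam, 2001]. The radical $J$ of $\mathcal M$ is an ideal with $J^d=0$. The quotient $\mathcal M/J$ is a finite product of simple algebras, so it has finitely many ideals. In a simple algebra, for any nonzero $X,Y$ there is a $G$ with $XGY\ne0$.

## 3 The Number of Statistics

### 3.1 Sensitive Histories

We first reduce counting statistics to counting histories at which an action matters.

**Definition 3.** A set of words of equal length is *consistent* if a single past joint policy generates all of them. Equivalently, in any two of the words, each agent takes the same actions for as long as its observations have been the same. An *$i$-fan* is a consistent set whose words have pairwise distinct $i$-views. An *$i$-fork* is an $i$-fan of two words.

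A single word is an $i$-fan, and the concatenation of two $i$-fans is an $i$-fan.

**Definition 4.** $K_i$ is the subspace of row vectors $v$ such that $vM_{(a,o)}=vM_{(a',o)}$ for all $o$ and all $a,a'$ that differ only in agent $i$'s action. A word $w$ is *$i$-sensitive* if $b_0M_w\notin K_i$. Let $p_i(t)$ be the largest size of an $i$-fan of $i$-sensitive words of length $t$, and let $p(t)=\max_ip_i(t)$.

**Lemma 1.** *For all $h\ge1$,*
$$\frac{\max_{t<h}p(t)}{|\mathcal A|^2}\le\log N(h)\le\log(h+1)+\log|\mathcal A|\sum_{t<h}p(t).$$

*Proof.* Fix $\sigma_t$. Call an OH of agent $i$ *relevant* if it is part of some $\vec o_t$ with $\sigma_t(\cdot,\vec o_t)\notin K_i$. Choosing one such $\vec o_t$ for each relevant OH gives an $i$-fan of $i$-sensitive words, so at most $p(t)$ OHs are relevant. By (2.1), agent $i$'s actions at the other OHs do not affect $\sigma_{t+1}$, whatever the other agents do. Hence $|\Sigma_{t+1}|\le|\Sigma_t|\,|\mathcal A|^{p(t)}$, which gives the upper bound.

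For the lower bound, take an $i$-fan of $p(t)$ words that are $i$-sensitive, and a $\varphi_t$ that generates it. One pair $a,a'$ witnesses the sensitivity of at least $p(t)/|\mathcal A|^2$ of the words. At stage $t$, let every agent $j\ne i$ play $a_j$. Let agent $i$ choose freely between $a_i$ and $a_i'$ at the view of each of these words. By (2.1), different choices give different statistics. □

### 3.2 The Growth Law

The key step is that a large fan at one stage produces exponentially large fans at later stages. Concatenating a fan with itself does not achieve this, because the dynamics may change irreversibly along a word. Instead, we cut each word at its at most $d-1$ irreversible steps and interleave the pieces of many words.

**Lemma 2.** *There are constants $C,L\ge1$ such that, for all $i$, $t\ge0$ and $m\ge1$, some $t'\le m(t+L)$ satisfies*
$$p_i(t')\ge\left(\frac{p_i(t)}{C(t+1)^{d-1}}\right)^m.$$

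*Proof.* See the appendix. □

**Theorem 1.** *For every finite Dec-POMDP, the limit*
$$\lambda=\lim_{h\to\infty}(\log N(h))^{1/h}$$
*exists and lies in $[1,\max_i|\mathcal O_i|]$. Moreover,*
$$\log N(h)=O(g(h)),\qquad\text{where } g(h)=\sum_{t=1}^ht^{d-1}\lambda^t.$$
*In particular, either $\lambda=1$ and $N(h)=2^{O(h^d)}$, or $\lambda>1$ and $N(h)=2^{\lambda^{h+o(h)}}$.*

*Proof.* We argue as in Fekete's lemma. Put $q_t=p(t)/(C(t+1)^{d-1})$ and define
$$\lambda=\max\Big(1,\ \sup_tq_t^{1/(t+L)}\Big).$$
Since $p(t)\le\max_i|\mathcal O_i|^t$, this number lies in the stated interval. By its definition,
$$p(t)\le C(t+1)^{d-1}\lambda^{t+L}\quad\text{for all }t.\tag{3.1}$$
Lemma 1 now gives $\log N(h)=O(g(h))$, so the upper limit of $(\log N(h))^{1/h}$ is at most $\lambda$.

Next fix $t$ and let $m=\lfloor(h-1)/(t+L)\rfloor$. For large $h$, Lemmas 1 and 2 give $\log N(h)\ge q_t^m/|\mathcal A|^2$. So the lower limit is at least $q_t^{1/(t+L)}$ for every $t$. It is also at least 1, because $N(h)\ge2$. □

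The upper bound cannot be improved in either regime.

**Proposition 1.** *For all integers $d,m\ge1$ there is a one-agent model with $d$ states, $\lambda=m$ and $\log N(h)=\Theta(g(h))$.*

*Proof.* The state starts at 1 and moves up by one with probability $1/2$ until it reaches $d$. The agent has two actions. It observes the new state, its last action, and a uniformly random element of $\{1,\dots,m\}$. Every policy has $m^t\sum_{j<d}\binom tj$ OHs of positive probability at stage $t$. The action taken at each of them can be read from all later statistics. Hence
$$\log|\Sigma_h|=\sum_{t<h}m^t\sum_{j<d}\binom tj.\qquad\square$$

For $d=m=1$ this model has $2^t$ linearly independent statistics at stage $t$, and yet $\lambda=1$. The gap thus concerns the number of statistics, not the dimension of their span.

**Corollary 1.** *Fix a default action for each agent. For every $\varphi_h$ there is a policy with the same statistics $\sigma_0,\dots,\sigma_h$ that departs from the defaults at only $O(g(h))$ individual OHs. Hence, if rewards depend on the state alone and $\lambda=1$, there are optimal joint policies of size polynomial in $h$.*

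*Proof.* Stage by stage, use the default at every OH that is not relevant in the sense of Lemma 1. This changes no statistic, and (3.1) bounds the number of remaining OHs. With such rewards, the statistics determine the value. □

### 3.3 Deciding the Regime

To certify $\lambda>1$, we look for a fork that can be taken again and again without the agent losing its influence. For agent $i$, define the ideal
$$Z_i=\{X\in\mathcal M:\ b_0\mathcal MX\mathcal M\subseteq K_i\}.$$
Then $M_w\notin Z_i$ exactly when $xwy$ is $i$-sensitive for some $x,y\in B$.

The procedure below maintains an ideal $I\supseteq Z_i$ and a word $z$ with $M_z\notin I$. It uses the rank
$$\operatorname{rk}(w)=\dim\big((M_w\mathcal M+I)/I\big).$$
Passing to products of lower rank is a standard device for matrix semigroups [Okniński, 1998].

1. Set $I:=Z_i$.
2. If $I=\mathcal M$, return *none*. Otherwise let $z$ be the empty word.
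3. Find an $i$-fork $\{u,u'\}$ with $M_{zuz}\notin I$ and $M_{zu'z}\notin I$. If there is none, set $I:=I+(z)$ and go to 2.
4. If $\operatorname{rk}(zuz)=\operatorname{rk}(zu'z)=\operatorname{rk}(z)$, return the fork. Otherwise replace $z$ by one of $zuz$, $zu'z$ that has rank below $\operatorname{rk}(z)$, and go to 3.

**Theorem 2.** *We have $\lambda>1$ if and only if the procedure returns a fork for some agent. The procedure can be run with a number of arithmetic operations and zero tests polynomial in $n$, $d$, $|\mathcal A|$ and $|\mathcal O|$. For models given by tables of rational numbers, deciding whether $\lambda>1$ is in RP.*

*Proof.* See the appendix. □

For the threshold 1 the question is therefore easy. For general thresholds it is not.

**Theorem 3.** *Given a two-agent Dec-POMDP with rational probabilities and a positive integer $r$, it is undecidable whether $\lambda\le r$.*

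*Proof.* For nonnegative $q\times q$ matrices $H_1,\dots,H_k$, let $\mu_t$ be the largest sum of entries of a product of $t$ of them. Their joint spectral radius is $\rho=\lim\mu_t^{1/t}$. For nonnegative rational matrices it is undecidable whether $\rho\le1$ [Blondel and Tsitsiklis, 2000]. After clearing denominators, it is undecidable for nonnegative integer matrices whether $\rho\le r$. It thus suffices to build a model with $\lambda=\max(1,\rho)$.

The states are an absorbing state $\bot$ and the pairs $(s,e)$, where $1\le s\le q$ and $e$ ranges from 1 to the largest matrix entry (at least 1). The start is uniform on the pairs $(s,1)$. Agent 2 has a single observation and chooses $y\in\{1,\dots,k\}$. From $(s,e)$, the next state is uniform on
$$\{(s',e'):e'\le H_y(s,s')\}\cup\{\bot\}.$$
Agent 1 has two actions, and observes the new state and its own last action.

Every word of positive probability is 1-sensitive. Under a fixed policy, agent 2 plays a fixed sequence $y_1,\dots,y_t$, and the possible 1-views correspond to the possible state sequences at stages $1,\dots,t$. Only the initial state is hidden. So the number of sequences that avoid $\bot$ is between $1/q$ times and once the sum of entries of $H_{y_1}\cdots H_{y_t}$. Classifying the other sequences by their first visit to $\bot$ gives
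$$\mu_t/q\le p_1(t)\le\sum_{\tau=0}^t\mu_\tau.$$
Since $p_2(t)\le1$, Lemma 1 yields $\lambda=\max(1,\rho)$. □

## 4 Delayed Communication and Clustering

**Delayed Communication.** With a delay of $k$ stages, the statistic of Oliehoek [2013] is a distribution over the state and the last $k$ joint observations. It is determined by the joint belief $b_{t-k}$ and the policy followed since stage $t-k$. Up to stage $k$ it is the ordinary statistic. Let $N^k(h)$ count these statistics up to stage $h\ge k$, over all reachable joint beliefs.

**Corollary 2.** *For $h\ge k\ge1$, we have $\log N(k)\le\log N^k(h)=O(h+g(k))$.*

*Proof.* The first $k$ stages give the lower bound. Each reachable belief $b$ is proportional to $b_0M_x$ for one of $2^{O(h)}$ words $x$. Expand $M_x$ in the basis $B$. If $w$ is $i$-sensitive from $b$, then $yw$ is $i$-sensitive from $b_0$ for some $y\in B$. So for the model started at $b$, the quantity $p(t)$ is replaced by at most $\sum_{y\in B}p(t+|y|)$. By (3.1) and Lemma 1, each $b$ contributes $2^{O(g(k))}$ statistics, uniformly in $b$. □

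The count is thus doubly exponential in the delay exactly when $\lambda>1$, with the same base.

**Clustering.** Lossless clustering [Oliehoek *et al.*, 2009] merges equivalent OHs. With one agent, it merges the OHs that induce the same belief. Up to the names of the clusters, what remains of $\sigma_t$ is the distribution of the belief. For this coarser object the gap fails. The example adapts Okniński's semigroup of intermediate growth (see [Nathanson, 1999]).

**Proposition 2.** *There is a one-agent model in which the number $\tilde N_t$ of belief distributions reachable at stage $t$ satisfies $\log\log\tilde N_t=t^{1/2+o(1)}$.*

*Proof.* Action *quit* leads to an observed absorbing state. On three further states, with $b_0=(\frac12,0,\frac12)$, action *go* emits $\alpha$ or $\beta$ according to
$$M_\alpha=\tfrac12\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad M_\beta=\tfrac12\begin{pmatrix}0&0&0\\1&0&0\\0&0&1\end{pmatrix}.$$
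To fit the format of Section 2.1, the state also records the last observation.

After $\alpha^{n_1}\beta\cdots\alpha^{n_r}\beta\alpha^{\nu}$, the belief over the three states is proportional to $(P,\nu P,1)$, where $P=n_1\cdots n_r$. The number of integer partitions of numbers up to $t$ is $2^{O(\sqrt t)}$, so there are $2^{O(\sqrt t)}$ beliefs at stage $t$. Their probabilities are multiples of $2^{-t-1}$. Hence $\log\tilde N_t\le2^{O(\sqrt t)}$.

Conversely, for large $t$, every product of distinct primes below $\sqrt t$ occurs as $P$ at stage $t$. This gives $2^{\Omega(\sqrt t/\log t)}$ values. Let the agent play *go* before stage $t$, and at stage $t$ continue only for a chosen subset of these values. Observing $\alpha$ preserves $P$, so different subsets give different belief distributions at stage $t+1$. □

## 5 Benchmarks

In many models, $\lambda$ can be read off directly. Call agent $i$ *influential* if some word is $i$-sensitive.

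**Proposition 3.** *Suppose that some joint action has an invertible transition matrix and gives every joint observation positive probability in every state. Then $\lambda$ is the largest $|\mathcal O_i|$ among the influential agents, or 1 if there are none. If $\lambda>1$, then $\log N(h)=\Theta(\lambda^h)$.*

*Proof.* The upper bound follows from Lemma 1, because $p_i(t)\le|\mathcal O_i|^t$ and $p_i=0$ for agents that are not influential.

For an influential agent $i$, take an $i$-fan of $|\mathcal O_i|^t$ words that use only the given joint action. Each $M_w$ is invertible, and its inverse lies in $\mathcal M$ by the Cayley–Hamilton theorem. So $b_0M_w\mathcal M=b_0\mathcal M\not\subseteq K_i$, and $wy$ is $i$-sensitive for some $y\in B$. One $y$ serves at least a fraction $1/d^2$ of the words. Now take $t=h-d^2$ and apply Lemma 1. □

This covers the tiger problem [Nair *et al.*, 2003], for which the count can even be found exactly. If both agents listen, the state is unchanged and each independently hears the correct side with probability $0.85$. Any other joint action resets the state and yields a uniform joint observation.

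**Proposition 4.** *In the tiger problem,*
$$|\Sigma_t|=\prod_{\tau=0}^{t-1}\Big[\big(2^{2^\tau}-1\big)^2+1\Big].$$

*Proof.* The statistic depends only on the sets $X_\tau\times Y_\tau$, for $\tau<t$, of joint OHs at which both agents listen. It also determines these sets. Every joint OH has positive probability, and the next two individual observations agree with probability $0.745$ after listening and $0.5$ otherwise. Each agent has $2^\tau$ OHs at stage $\tau$. So there are $(2^{2^\tau}-1)^2$ nonempty product sets, plus the empty one. □

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| policies $\varphi_t$ | 9 | 729 | $4.78\cdot10^6$ | $2.06\cdot10^{14}$ |
| statistics $\sigma_t$ | 2 | 20 | 4520 | 293,917,520 |

Table 1: Counts for tiger. The first three columns match the enumeration in [Oliehoek, 2013].

Asymptotically, the number of statistics is about $0.27$ times the number of policies raised to the power $\log_32\approx0.63$. The large reduction observed in tiger thus changes only a constant factor in the exponent.

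## 6 Future Work

Three questions remain open. First, can the test of Theorem 2 be derandomized? The obstacle is that $z$ may double in length at each step. Second, can $\lambda$ be approximated to any given precision? Theorem 3 does not exclude this. Third, which growth rates arise for statistics that are tailored to one reward function, or that are merged approximately? Proposition 2 shows that a coarser statistic need not inherit the gap.

## 7 Conclusions

For deterministic policies in a finite Dec-POMDP, the number of plan-time statistics up to stage $h$ is either $2^{O(h^{|\mathcal S|})}$ or doubly exponential with a well-defined base. The second case occurs exactly when some agent has a fork that it can take repeatedly while keeping its influence, and this can be tested efficiently. A planner can therefore learn in advance whether merging equal statistics removes an exponential from the number of search nodes. The cost of choosing a decision rule at each node is a separate matter.

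## A Appendix

### Phases

Let $w$ be a word of length $t$ with $b_0M_w\ne0$, and let $w_{\le\tau}$ be its prefix of length $\tau$. The nonzero subspaces $U_\tau=b_0M_{w_{\le\tau}}\mathcal M$ satisfy $U_0\supseteq\dots\supseteq U_t$. Call position $\tau$ a *cut* if $U_\tau\ne U_{\tau-1}$. There are $r\le d-1$ cuts, so we can write
$$w=u_0c_1u_1\cdots c_ru_r,$$
where the $c_k$ are the letters at the cuts. The possibly empty words $u_k$ are the *phases*. If $x$ is the prefix before a phase $u$, and $v=b_0M_x$, then
$$vM_u\mathcal M=v\mathcal M.\tag{A.1}$$
The *shape* of $w$ lists the positions and letters of its cuts. Words of length $t$ have $O((t+1)^{d-1})$ shapes.

**Lemma 3.** *If $v$ and $u$ satisfy (A.1), and $I$ is an ideal with $M_u\in I+J$, then $v\mathcal M=vI$.*

*Proof.* Let $U=v\mathcal M$. By (A.1), $U\cdot(u)=U$. Since $(I+J)^d\subseteq I+J^d=I$, we get
$$U=U\cdot(u)^d\subseteq U\cdot(I+J)^d\subseteq UI=vI\subseteq U.\qquad\square$$

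### Proof of Lemma 2

Assume $p_i(t)>0$, and take an $i$-fan of $p_i(t)$ words of length $t$ that are $i$-sensitive. Define the *type* of a word $u$ as the ideal $(u)+J$. There are finitely many types. So there is a subfan $W$ with
$$|W|\ge\frac{p_i(t)}{C_1(t+1)^{d-1}}$$
whose words have the same shape and, phase by phase, the same types. Here $C_1\ge1$ depends only on the model.

**Interleaving.** Take $(w^1,\dots,w^m)\in W^m$ and write $w^\ell=u_0^\ell c_1\cdots c_ru_r^\ell$. For any *connectors* $x_k^\ell,y_k^\ell\in B$, form the word
$$\begin{aligned}z&=f_0u_0^m\,c_1\,f_1u_1^m\cdots c_r\,f_ru_r^m,\\ f_k&=(x_k^1u_k^1y_k^1)\cdots(x_k^{m-1}u_k^{m-1}y_k^{m-1}).\end{aligned}\tag{A.2}$$
Its length is at most $m(t+2d^3)$.

**Sensitivity.** Let $v_k$ be the vector at the start of phase $k$ of $w^m$. For $\ell<m$, the words $u_k^m$ and $u_k^\ell$ have the same type. Lemma 3 therefore gives $G_k^\ell\in(u_k^\ell)$ with $v_kG_k^\ell=v_k$. Inserting $G_k^1\cdots G_k^{m-1}$ before each phase $k$ in the product $b_0M_{w^m}$ leaves that product unchanged.

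Expand each $G_k^\ell$ in the matrices $M_{xu_k^\ell y}$ with $x,y\in B$. This writes $b_0M_{w^m}$ as a linear combination of vectors $b_0M_z$ with $z$ as in (A.2). Since $b_0M_{w^m}\notin K_i$, some choice of connectors makes $z$ $i$-sensitive. There are at most $d^{4dm}$ choices, so one of them works for at least $(|W|/d^{4d})^m$ tuples. Fix that choice.

**Consistency.** The resulting words share one layout. Each position holds either a fixed letter, or letter $\tau$ of $w^\ell$ for fixed $\tau$ and $\ell$. Suppose that two of these words give agent $j$ the same observations before some position.

If the position holds a fixed letter, agent $j$'s actions there agree. Otherwise, each earlier letter of $w^\ell$ either is a cut letter, common to all of $W$, or has already appeared in the interleaved word. The two versions of $w^\ell$ thus give agent $j$ the same observations before letter $\tau$. Since $W$ is consistent, its actions agree.

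Finally, distinct words of $W$ have $i$-views that differ at a position that is not a cut. So distinct tuples give distinct $i$-views, and the interleaved words form an $i$-fan. The lemma follows with $C=C_1d^{4d}$ and $L=2d^3$. □

### Proof of Theorem 2

**Termination.** The rank of $z$ is positive and drops whenever step 4 replaces $z$. The ideal $I$ grows whenever step 3 fails. So step 3 runs $O(d^4)$ times.

**A returned fork implies $\lambda>1$.** We always have $M_{zuz}\mathcal M\subseteq M_z\mathcal M$. Equality of ranks therefore gives
$$M_{zu}M_z\mathcal M+I=M_z\mathcal M+I,$$
and likewise for $u'$. By induction, every word $w\in\{zu,zu'\}^mz$ satisfies $M_w\mathcal M+I=M_z\mathcal M+I\ne I$. Hence $M_w\notin Z_i$.

These $2^m$ words form an $i$-fan. One pair $x,y\in B$ makes $xwy$ $i$-sensitive for at least $2^m/d^4$ of them. The lengths are $m|zu|+O(1)$, so (3.1) gives $\lambda\ge2^{1/|zu|}>1$.

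**Claim.** *If the procedure returns* none *for agent $j$, then every $j$-fan whose matrices lie outside $Z_j+J$ has at most $d^2$ words.*

The algebra $\mathcal M/(Z_j+J)$ is a product of simple algebras $\mathcal M/\mathfrak m$, whose dimensions sum to at most $d^2$. Suppose that a larger fan exists. Then, for one of these maximal ideals $\mathfrak m$, more than $\dim(\mathcal M/\mathfrak m)$ words of the fan have matrices outside $\mathfrak m$. So some nonempty subset $F$ of these words satisfies
$$\sum_{u\in F}\gamma_uM_u\in\mathfrak m,\qquad\text{with all }\gamma_u\ne0.\tag{A.3}$$

We show that $I\subseteq\mathfrak m$ throughout the run, which contradicts termination with $I=\mathcal M$. This holds initially. Suppose that $I\subseteq\mathfrak m$ and $M_z\notin\mathfrak m$, and pick $u\in F$. Since $\mathcal M/\mathfrak m$ is simple, there are words $x,y$ with $M_{zxuyz}\notin\mathfrak m$.

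Multiply (A.3) by $M_{zx}$ on the left and $M_{yz}$ on the right. This shows that a second word $u'\in F$ has $M_{zxu'yz}\notin\mathfrak m$. The $j$-fork $\{xuy,xu'y\}$ then satisfies step 3. So step 3 can fail only when $M_z\in\mathfrak m$, and in that case $I+(z)\subseteq\mathfrak m$. This proves the claim.

**No fork for any agent implies $\lambda=1$.** The claim cannot simply be applied to agent $i$ phase by phase, because other agents may relay what they observed in earlier phases. We therefore track all agents that still have influence.

Take an $i$-fan of $i$-sensitive words of length $t$. Call agent $j$ *active* in a phase with starting vector $v$ if $v\mathcal M\not\subseteq K_j$. The sets of active agents in the successive phases of a word satisfy $D_0\supseteq\dots\supseteq D_r\ni i$. Split the fan into classes according to the shape and these sets. There are $O((t+1)^{d-1})$ classes.

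Fix a class and a phase $k$. Consider a group of words in the class that agree, before phase $k$, on the views of all agents in $D_k$. In the $k$-th phase $u$ of each of these words, replace the actions of the agents outside $D_k$ by fixed defaults. Call the result $\bar u$. These words have two properties.

- *They are consistent.* Active agents enter the phase with identical views, and the other agents act constantly.
- *For $j\in D_k$, we have $M_{\bar u}\notin Z_j+J$.* Let $v$ be the starting vector of $u$. All vectors reached during the phase lie in $v\mathcal M$, hence in $K_{j'}$ for every inactive $j'$. Changing one agent's action at a time gives $vM_{\bar u}=vM_u$, so $\bar u$ satisfies (A.1). If $M_{\bar u}\in Z_j+J$, then Lemma 3 gives $v\mathcal M=vZ_j\subseteq K_j$, although $j$ is active.

Choosing one $\bar u$ for each $j$-view gives a $j$-fan. By the claim, the group shows at most $d^2$ different views of phase $k$ to each active agent. It thus shows at most $d^{2n}$ combinations of views to the agents in $D_k$.

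The cut letters are fixed and the sets $D_k$ decrease. By induction on $k$, the class has at most $d^{2n(k+1)}$ combinations of $D_k$-views up to the end of phase $k$. Since $i\in D_r$ and the $i$-views are distinct, the class has at most $d^{2nd}$ words. Therefore $p(t)=O((t+1)^{d-1})$, and Lemma 1 gives $\lambda=1$.

**Implementing step 3.** We use the basis computation known from equivalence testing of probabilistic automata [Tzeng, 1992]. For a consistent pair $(u,u')$ of words, let $E$ be the set of agents whose two views are equal. Appending the letters $(a,o)$ and $(a',o')$ preserves consistency exactly when $a_j=a'_j$ for all $j\in E$. The new set is $\{j\in E:o_j=o'_j\}$. Agents with a single observation never leave $E$, so at most $|\mathcal O|$ sets occur.

Keep a list of pairs for each $E$, starting from the pair of empty words. Add a consistent one-letter extension of a listed pair whenever its matrix $M_u\otimes M_{u'}$ is linearly independent of those already listed for its set. This stops after at most $|\mathcal O|d^4$ additions. By induction on length, the list for $E$ then spans the matrices of all consistent pairs with that set. The $i$-forks are the consistent pairs with $i\notin E$.

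Let $\pi:\mathcal M\to\mathcal M/I$ be the quotient map. The map
$$X\otimes X'\mapsto\pi(M_zXM_z)\otimes\pi(M_zX'M_z)$$
is linear. It is nonzero on $M_u\otimes M_{u'}$ exactly when the pair meets the condition of step 3. So if any $i$-fork meets the condition, a listed one does. The word $z$ is stored only through $M_z$. Everything else, including the computation of $B$, $K_i$ and $Z_i$, is Gaussian elimination in polynomial dimension.

**Rational input.** The entries of $M_z$ may have exponentially many digits, so we compute modulo a random prime, as in [Schönhage, 1979]. Multiply $b_0$ and all $M_c$ by a common denominator, which does not affect sensitivity. Then run the whole procedure over the prime field.

If this run returns a fork, the rank argument above, which holds over any field, yields exponentially large fans of words that are sensitive modulo the prime. Such words are also sensitive over $\mathbb Q$. So the answer "$\lambda>1$" is never wrong.

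Conversely, suppose that $\lambda>1$, so that the run over $\mathbb Q$ returns a fork. It makes polynomially many operations, so its nonzero values have numerators and denominators of at most $2^{\mathrm{poly}}$ bits. At most $2^{\mathrm{poly}}$ primes divide any of these. For every other prime, the modular run takes the same branches. A random prime with a sufficiently large polynomial number of bits therefore succeeds with probability at least $2/3$. □
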